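\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[An asymptotically optimal fixed transform]{An asymptotically optimal fixed transform for the trapezoidal approximation of fractional powers of unbounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the trapezoidal approximation of $\LL^{-\alpha}$, $0<\alpha<1$, for self-adjoint operators with spectrum in $[1,+\infty)$. We ask which real change of variable, fixed independently of the number $n$ of inversions, gives the fastest uniform convergence on this half-line. The answer is neither the single-exponential nor the double-exponential transform. An explicit transform that grows like $\exp(x^{q_*})$, where $q_*=1.4455\ldots$ solves $(q-1)e^q=2q-1$, gives an error of at most $\exp(-(c_*-o(1))\pi\sqrt{\alpha n})$, with $c_*=1.681\ldots$ for every $\alpha$. No fixed transform achieves a larger constant for all large $n$, even if the weights are free and the poles are rescaled by a factor $\tau=\exp(o(\sqrt n))$. Every transform that achieves $c_*$ has the same growth exponent $q_*$. The condition on $\tau$ cannot be relaxed to $\tau=\exp(O(\sqrt n))$. We also find the exact rate of the symmetric double-exponential rule with the best step size and scaling.
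\end{abstract}

\maketitle

\section{Introduction}

Let $\LL$ be a self-adjoint operator in a Hilbert space $\mathcal H$, with eigenvalues $\mu_j\geq1$ and an orthonormal basis of eigenfunctions $e_j$. This work concerns the computation of
\[
\LL^{-\alpha}g=\sum_{j=1}^{+\infty}\mu_j^{-\alpha}\langle g,e_j\rangle e_j,\qquad\alpha\in(0,1),
\]
when no upper bound for the spectrum is available. For a rational function $R$ we have
\[
\|\LL^{-\alpha}-R(\LL)\|_{\mathcal H\to\mathcal H}\leq\E(R):=\sup_{\lambda\geq1}|\lambda^{-\alpha}-R(\lambda)|,
\]
and each pole of $R$ costs one inversion of a shifted operator.

The problem comes mainly from fractional diffusion, and several classes of methods are in use. One relies on best rational approximations \cite{HLMMV}, whose error in degree $n$ has the exact order $\exp(-2\pi\sqrt{\alpha n})$ by a theorem of Stahl \cite{St}. The same rate can be reached with explicit tapered poles \cite{TNW,HHT,XYW,XZ}. There the integration variable is shifted by an amount of order $\sqrt n$, and part of a quadrature sum is then replaced by a polynomial. The simplest methods just apply a quadrature rule to
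\begin{equation}\label{int}
\LL^{-\alpha}=\frac{2\sin(\alpha\pi)}{\pi}\int_0^{+\infty}t^{2\alpha-1}(\mathcal I+t^2\LL)^{-1}dt.
\end{equation}
We write their root-exponential rates in the form
\begin{equation}\label{rate}
\exp\left(-(c-o(1))\pi\sqrt{\alpha n}\right),\qquad n\to+\infty.
\end{equation}
For instance, the estimates for the equalized Gauss--Laguerre rule in \cite[Section 6]{ANL} correspond to $c=3/12^{1/4}\approx1.612$.

The trapezoidal rule is applied to (\ref{int}) after a change of variable
\begin{equation}\label{cv}
\tau t^2=\exp(-\phi(x)),\qquad\tau>0.
\end{equation}
The single-exponential (SE) transform $\phi(x)=2x$ was studied by Bonito and Pasciak \cite{BP}, and Aceto and Novati \cite{AN} obtained $c=\sqrt{2(1-\alpha)}$ for it. In \cite{AN} they also considered the double-exponential (DE) transform $\phi(x)=\pi\sinh x$, introduced the scaling $\tau$, and arrived at an estimate of type $\exp(-C\sqrt{n/\ln n})$. Rieder \cite{Ri} proved bounds of this type for a DE rule on a complex contour. For scalar integrals the DE formula \cite{TM2} is much faster than the SE formula, and it is nearly optimal in a precise sense \cite{Su}. For unbounded operators the order is therefore reversed, and it is natural to ask which transform is best. To our knowledge this question has not been considered.

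We show that the answer lies strictly between the two classical choices. With $\tau=1$, the transform
\[
\phi(x)=\bigl(\ln(1+e^x)\bigr)^{q_*}-e^{-x},\qquad q_*=1.4455\ldots,
\]
gives (\ref{rate}) with $c=c_*=1.681\ldots$ for every $\alpha$. Asymptotically it needs about $0.71(1-\alpha)$ times the number of inversions prescribed by the SE estimate.

Our main result is the converse. Suppose that $\phi$ is real, increasing and independent of $n$, and that $\ln\tau=o(\sqrt n)$. Then a bound (\ref{rate}) valid for all large $n$ requires $c\leq c_*$, and equality requires $\phi(x)=x^{q_*+o(1)}$ as $x\to+\infty$. No analyticity or convexity of $\phi$ is assumed, and the weights may be arbitrary. Thus the gap between $c_*$ and Stahl's constant $2$ is exactly the price of fixing the transform. If $\ln\tau=O(\sqrt n)$ is allowed, every $c<2$ becomes attainable.

Section \ref{s2} contains an error bound for a general class of transforms. In Section \ref{s3} we apply it to the new transform, and in Section \ref{s4} we prove the optimality. Section \ref{s5} deals with the parameter $\tau$ and includes the exact rate of the symmetric DE rule. Section \ref{s6} collects some final remarks.

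\section{A general error bound for the trapezoidal rule}\label{s2}

Throughout, $\alpha\in(0,1)$ is fixed, $C$ denotes positive constants, and $\mathcal D_d=\{z\in\mathbb C:|\im z|<d\}$.

\begin{definition}
A \emph{transform} is an increasing bijection $\phi:\mathbb R\to\mathbb R$ of class $C^1$. It is \emph{regular}, with constants $d_0,K>0$, if it extends analytically to $\mathcal D_{d_0}$ and satisfies $\phi'\neq0$ and $|\phi''/\phi'|\leq K$ there.
\end{definition}

Setting $v(x)=\ln\tau+\phi(x)$, from (\ref{int}) and (\ref{cv}) we obtain
\[
\lambda^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_{-\infty}^{+\infty}g_\lambda(x)\,dx,
\qquad g_\lambda(x)=\frac{e^{(1-\alpha)v(x)}}{e^{v(x)}+\lambda}\,\phi'(x).
\]
The truncated trapezoidal rule with step $h>0$ is
\begin{equation}\label{rule}
\Q(\lambda)=\frac{\sin(\alpha\pi)}{\pi}\,h\sum_{\ell=-M}^{N}g_\lambda(\ell h).
\end{equation}
It requires $M+N+1\geq1$ inversions. We allow the integers $M$ and $N$ to have either sign.

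When $\phi'$ is unbounded, there is no strip in which all the functions $g_\lambda$ are analytic. We therefore use a contour of variable height, as is done for particular transforms in \cite{Ri,HHT}.

\begin{theorem}\label{up}
Let $\phi$ be regular, let $0<r<1$, and let $d\in(0,d_0)$ satisfy $e^{Kd}\leq4/3$ and $re^{Kd}<1$. Put $a=-(M+\frac12)h$ and $b=(N+\frac12)h$. Assume that, for some $L\geq2$,
\begin{gather}
v(a)\leq-\frac{2L}{1-\alpha},\qquad v(b)\geq L,\qquad\alpha Lh\leq2\pi d,\label{c1}\\
\alpha h\,\phi'(x)\max\{L-v(x),1\}\leq2\pi^2r\quad\text{whenever }-4\leq v(x)\leq v(b).\label{c2}
\end{gather}
Then $\E(\Q)\leq CLe^{-\alpha L}$, where $C$ depends only on $\alpha$, $r$ and $Kd$.
\end{theorem}

\begin{proof}
Integrating $\phi''/\phi'$ vertically gives
\begin{equation}\label{dist}
|\phi'(x+i\eta)-\phi'(x)|\leq(e^{Kd}-1)\phi'(x)\leq\tfrac13\phi'(x),\qquad|\eta|\leq d.
\end{equation}
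Let $x_0\in(a,b)$ solve $v(x_0)=-4$. Define $y(x)=\min\{d,r\pi/\phi'(x)\}$ on $[x_0,b]$ and $y(x)=y(x_0)$ on $[a,x_0]$. This function is Lipschitz, with $|y'|\leq Kd$. Let $\Omega$ be the set of points $z=x+i\eta$ with $a\leq x\leq b$ and $|\eta|\leq y(x)$, and let $\lambda\geq1$.

If $z\in\Omega$ and $x\geq x_0$, then $|v(z)-v(x)|\leq re^{Kd}\pi<\pi$ by (\ref{dist}). Hence $|e^{v(z)}+\lambda|\geq e^{v(x)}/C$ and
\begin{equation}\label{gr}
|g_\lambda(z)|\leq Ce^{-\alpha v(x)}\phi'(x).
\end{equation}
If $x\leq x_0$, put $D(x)=-4-v(x)\geq0$. By (\ref{dist}) we have $\re\phi'(x+i\eta)\geq\frac23\phi'(x)$. Integrating horizontally from $x_0+i\eta$ we find $\re v(z)\leq\pi-4-\frac23D(x)$. In particular $|e^{v(z)}|<1/2$, so that
\begin{equation}\label{gl}
|g_\lambda(z)|\leq Ce^{-2(1-\alpha)D(x)/3}\phi'(x).
\end{equation}
Thus $g_\lambda$ has no poles in $\Omega$. The residue theorem, applied to $g_\lambda(z)\cot(\pi z/h)$, yields
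\[
h\sum_{\ell=-M}^Ng_\lambda(\ell h)-\int_a^bg_\lambda(x)\,dx=2\re\int_\Gamma\frac{g_\lambda(z)}{e^{-2\pi iz/h}-1}\,dz,
\]
where $\Gamma$ is the upper half of $\partial\Omega$, run from $a$ to $b$.

Consider first the graph of $y$. On $[x_0,b]$, conditions (\ref{c1}) and (\ref{c2}) give
\[
2\pi y(x)/h\geq\alpha\max\{L-v(x)-4,\,1\}.
\]
The factor $|e^{-2\pi iz/h}-1|^{-1}$ is therefore at most $C\min\{e^{-\alpha(L-v(x))},1\}$ over $[x_0,b]$, and at most $Ce^{-\alpha L}$ over $[a,x_0]$. Since $\phi'(x)dx=dv$, by (\ref{gr}) and (\ref{gl}) the graph contributes at most $CLe^{-\alpha L}$.

On the two vertical sides the same factor is at most $1$. The right side contributes at most $Ce^{-\alpha L}$, because $y(b)\phi'(b)\leq\pi$. On the left side, $|\phi''|\leq K\phi'$ implies $y(x_0)\phi'(a)\leq\pi+KdD(a)$. Moreover $D(a)\geq2\alpha L/(1-\alpha)$, because $L\geq2$. So this side contributes at most
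\[
C(1+D(a))e^{-2(1-\alpha)D(a)/3}\leq Ce^{-(1-\alpha)D(a)/2}\leq Ce^{-\alpha L}.
\]
Finally, the integral of $g_\lambda$ outside $[a,b]$ is at most
\[
\frac{e^{(1-\alpha)v(a)}}{1-\alpha}+\frac{e^{-\alpha v(b)}}{\alpha}\leq Ce^{-\alpha L}.\qedhere
\]
\end{proof}

In the variable $v$ the nodes have density $1/(h\phi')$. Condition (\ref{c2}) essentially asks this density to exceed $\alpha(L-v)/(2\pi^2)$ on $[0,L]$, which is the linearly tapered profile described in \cite{TNW}.

\section{The Power-Exponential transform}\label{s3}

For $q>1$ we define
\begin{equation}\label{pe}
\phi_q(x)=\bigl(\ln(1+e^x)\bigr)^q-e^{-x}.
\end{equation}
Transforms with a power in the exponent were tried for scalar integrals by Takahasi and Mori \cite{TM1}. The term $-e^{-x}$ is borrowed from their substitution $\exp(x-e^{-x})$ \cite{TM2}, which McLean \cite{Mc} used for exponential sums. It makes the cost of the left tail negligible.

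We first check that $\phi_q$ is regular. In $\mathcal D_1$ we have $\re e^z>0$, hence $\re\ln(1+e^z)>0$, and $\phi_q$ is analytic. Uniformly in this strip,
\[
\phi_q(z)-z^q\to0\quad(\re z\to+\infty),\qquad\phi_q(z)+e^{-z}\to0\quad(\re z\to-\infty).
\]
By Cauchy's estimates these relations can be differentiated twice in $\mathcal D_{1/2}$. There, for large $|\re z|$, the derivative $\phi_q'$ does not vanish and $\phi_q''/\phi_q'$ is bounded. Since $\phi_q'>0$ on $\mathbb R$, compactness gives both properties in the whole of a thinner strip.

For $q\geq1$ we introduce the constants
\begin{equation}\label{cq}
p=1-\frac1q,\qquad m_p=\sup_{0<\theta<1}\theta^p(1-\theta)=\frac{p^p}{(1+p)^{1+p}},\qquad c_q=\sqrt{\frac{2}{q\,m_p}},
\end{equation}
with $m_0=1$. Given $q>1$ and a large number $L$, we take $\tau=1$ and
\begin{equation}\label{par}
h=\frac{\pi^2c_q^2}{\alpha L^{1+p}},\qquad N=\left\lceil\frac{L^{1/q}}{h}\right\rceil,\qquad M=\left\lceil\frac1h\ln\left(1+\frac{2L}{1-\alpha}\right)\right\rceil.
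\end{equation}
Then $v(a)\leq-2L/(1-\alpha)$, $v(b)=L+o(1)$ and $Lh\to0$. For any fixed $r\in(0,1)$ and large $L$, condition (\ref{c1}) therefore holds with $rL$ in place of $L$.

Uniformly for $-4\leq v(x)\leq v(b)$ we have $\phi_q'(x)=q\max\{v(x),0\}^p+o(L^p)$. Consequently
\[
\alpha h\,\phi_q'(x)\max\{rL-v(x),1\}\leq\alpha h\,q\,m_p(rL)^{1+p}+o(1)=2\pi^2r^{1+p}+o(1),
\]
and (\ref{c2}) also holds with $rL$ in place of $L$. Since $r$ is arbitrary, Theorem \ref{up} gives $\E(\Q)\leq e^{-(1-o(1))\alpha L}$. On the other hand $M=o(N)$, so that
\[
M+N+1\sim\frac{\alpha L^2}{\pi^2c_q^2}.
\]
We have proved the following result.

\begin{theorem}\label{pet}
Let $q>1$. For every large $n$ there is $L\sim c_q\pi\sqrt{n/\alpha}$ such that the rule (\ref{rule}), with the transform (\ref{pe}), $\tau=1$ and the parameters (\ref{par}), uses at most $n$ inversions and satisfies
\[
\E(\Q)\leq\exp\left(-(c_q-o(1))\pi\sqrt{\alpha n}\right).
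\]
\end{theorem}

We note that $c_2=3/12^{1/4}$ is the Gauss--Laguerre constant quoted in the introduction. This agrees with the fact that the Laguerre nodes retained in \cite{ANL} grow quadratically with their index.

\section{Optimality among fixed transforms}\label{s4}

Our lower bounds use only the position of the poles, so we state them for arbitrary weights.

\begin{definition}
A rational function $R$ is of \emph{type} $(\phi,\tau,n)$ if
\[
R(\lambda)=P(\lambda)\Big/\prod_{\ell=-M}^N\left(\lambda+\tau e^{\phi(\ell h)}\right)
\]
for some $h>0$, some integers $M,N$ and a polynomial $P$ with $\deg P\leq M+N+1\leq n$.
\end{definition}

\subsection{The poles of an accurate approximation}

We first show that the tapered density is necessary on every subinterval. The proof localizes a classical way of obtaining lower bounds, which examines the approximation on the branch cut; see \cite{Ne,Ga}. For best approximations the distribution of the poles was studied by Stahl \cite{St}. Here we need a statement about all accurate approximations.

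\begin{lemma}\label{count}
Fix $0<s<t<1$. Let $R(\lambda)=P(\lambda)/\prod_{k=1}^n(\lambda+e^{v_k})$, with $v_k\in\mathbb R$ and $\deg P\leq n\leq L^3$, and assume $\E(R)\leq e^{-\alpha L}$. Then, as $L\to+\infty$ and uniformly in $R$,
\[
\#\{k:sL\leq v_k\leq tL\}\geq\left(\frac{\alpha}{2\pi^2}\int_s^t(1-\theta)\,d\theta-o(1)\right)L^2.
\]
\end{lemma}

\begin{proof}
Taking real parts, we may assume that $P$ is real. In the strip $0\leq\im z\leq2\pi$ define
\begin{gather*}
F(z)=e^{\alpha z}R(e^z),\qquad H(z)=(F(z)-1)(e^{-2\pi i\alpha}F(z)-1),\\
B(z)=\prod_{k=1}^n\tanh\frac{z-v_k-i\pi}{4}.
\end{gather*}
For real $x\neq v_1,\dots,v_n$ we have $F(x+i\pi)=e^{i\alpha\pi}\xi$ with $\xi$ real, and so
\begin{equation}\label{mid}
H(x+i\pi)=|e^{i\alpha\pi}\xi-1|^2\geq\sin^2(\alpha\pi).
\end{equation}
The function $HB^2$ is analytic in the closed strip and is $O(e^{2\alpha|\re z|})$. On the boundary $|B|=1$ and $|H(u+2\pi i)|=|H(u)|$, $u\in\mathbb R$. The Poisson inequality for the strip and (\ref{mid}) give
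\begin{equation}\label{poi}
2\ln\sin(\alpha\pi)-2\sum_{k=1}^nG(x-v_k)\leq\int_{-\infty}^{+\infty}\frac{\ln|H(u)|}{2\pi\cosh((x-u)/2)}\,du,
\end{equation}
where $G(u)=\ln\coth(|u|/4)$.

For $u\geq0$ we have $|F(u)-1|\leq e^{\alpha(u-L)}$. Hence $|H(u)|\leq3e^{\alpha(u-L)}$ on $[0,L]$, and $|H(u)|\leq3e^{2\alpha(u-L)}$ for $u>L$.

For $u<0$ a crude bound suffices. Let $W$ be the denominator of $R$. On $[1,2]$ we have $|P|\leq2W(2)$. Chebyshev's growth inequality gives $|P|\leq2\cdot6^nW(2)$ on $[0,1]$, so that $|R(\lambda)|\leq2(12/\lambda)^n$ for $0<\lambda\leq1$. Altogether,
\[
\ln|H(u)|\leq\alpha(u-L)+\ln3+CL^3(1+|u|)\,\mathbf 1_{\mathbb R\setminus[0,L]}(u).
\]
The kernel in (\ref{poi}) is even, has mass one and decays exponentially. Therefore
\[
2\sum_{k=1}^nG(x-v_k)\geq\alpha(L-x)-C,\qquad sL\leq x\leq tL.
\]
We integrate this inequality over $[sL+\sqrt L,\,tL-\sqrt L]$. The right side gives $\alpha L^2\int_s^t(1-\theta)d\theta-O(L^{3/2})$. Since $\int_{\mathbb R}G=\pi^2$, each $v_k\in[sL,tL]$ contributes at most $2\pi^2$ to the left side. All the other $v_k$ together contribute $O(L^3e^{-\sqrt L/2})$.
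\end{proof}

\subsection{The growth of the transform}

For a single value of $n$ the nodes can follow the tapered profile closely. A fixed transform must instead serve every $n$, and changing $h$ only multiplies its density by a constant. This leads to a linear difference inequality for the increments of $\phi^{-1}$. We treat it with an idea from oscillation theory \cite{GL}: a positive solution can exist only if an exponential solution does.

\begin{theorem}\label{low}
Let $\phi$ be any transform, $c>0$ and $\ln\tau_n=o(\sqrt n)$. Assume that for every large $n$ there is $R_n$ of type $(\phi,\tau_n,n)$ with
\begin{equation}\label{hyp}
\E(R_n)\leq\exp\left(-(c-o(1))\pi\sqrt{\alpha n}\right).
\end{equation}
Then every limit point $q\in[0,+\infty]$ of $\ln\phi(x)/\ln x$, as $x\to+\infty$, satisfies
\[
1\leq q<+\infty\qquad\text{and}\qquad c\leq c_q.
\]
\end{theorem}

\begin{proof}
It suffices to prove the claim for every smaller value of $c$, so we may drop the term $o(1)$ in (\ref{hyp}). Let $X=\phi^{-1}$.

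\emph{Step 1: the difference inequality.} For large $L$ put $n=\lceil\alpha L^2/(\pi c)^2\rceil$, so that $\E(R_n)\leq e^{-\alpha L}$. Let $h$ be the step of $R_n$, and fix $0<s<t<1$. Since $\ln\tau_n=o(L)$, we can apply Lemma \ref{count} to slightly smaller intervals. It shows that the number of nodes $\ell h$ of $R_n$ in $[X(sL),X(tL)]$ is at least $(\frac{c^2}2\int_s^t(1-\theta)d\theta-o(1))n$. The same argument shows that $R_n$ has nodes on both sides of this interval. The nodes are at most $n$ consecutive multiples of $h$, and therefore
\begin{equation}\label{two}
\left(\frac{c^2}2\int_s^t(1-\theta)\,d\theta-o(1)\right)nh\leq X(tL)-X(sL)\leq nh.
\end{equation}

Fix $\kappa>1$ and define
\[
A_j=X(\kappa^j)-X(\kappa^{j-1})>0,\qquad\gamma_m=\frac{c^2}2(1-\kappa^{-1})\kappa^{-m}(1-\kappa^{-m}).
\]
Take $L=\kappa^j$. We use the left inequality in (\ref{two}) with $[s,t]=[\kappa^{-m-1},\kappa^{-m}]$, where its constant is strictly larger than $\gamma_m$. We use the right one with $[s,t]=[\kappa^{-J-1},\kappa^{-1}]$. For any fixed integers $m,J\geq1$ this gives
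\begin{equation}\label{diff}
A_{j-m}\geq\gamma_m\sum_{i=1}^JA_{j-i}\qquad\text{for all large }j.
\end{equation}

\emph{Step 2: the size of $A_k$.} The cases $J=2$, $m=1,2$ of (\ref{diff}) show that
\begin{equation}\label{ratio}
\ln A_k-\ln A_{k-1}=O(1).
\end{equation}
The case $m=1$ gives $A_k\geq\gamma_1\sum_{i=0}^JA_{k-i}$ for fixed $J$ and large $k$. In particular $A_{k-i}\geq\gamma_1A_{k-J}$ for $0\leq i\leq J$ and large $k$, and hence $A_k\geq(J+1)\gamma_1^2A_{k-J}$. For a suitable $J$ we thus have $A_k\geq2A_{k-J}$ for all large $k$.

Together with (\ref{ratio}), this shows that $A_k$ grows geometrically and that $A_1+\dots+A_k=O(A_k)$. Consequently
\[
\ln X(w)=\ln A_k+O(1),\qquad\kappa^{k-1}\leq w\leq\kappa^k.
\]
So the limit points of $\ln X(w)/\ln w$ are those of $\ln A_k/(k\ln\kappa)$, and they are positive and finite. It follows that $0<q<+\infty$. Moreover, whatever the choice of $\kappa$, we have $A_k^{1/k}\to\kappa^{1/q}$ along a subsequence.

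\emph{Step 3: averaging.} Let (\ref{diff}) hold for $j>j_0$. Divide it by $A_{j-m}$ and average over $j_0<j\leq k$. The inequality between arithmetic and geometric means gives
\[
1\geq\gamma_m\sum_{i=1}^J\Biggl(\prod_{j=j_0+1}^k\frac{A_{j-i}}{A_{j-m}}\Biggr)^{1/(k-j_0)}.
\]
The product telescopes, and by (\ref{ratio}) its logarithm is $(m-i)\ln A_k+O(1)$. Letting $k\to+\infty$ along the subsequence, and then $J\to+\infty$, we find
\[
1\geq\gamma_m\sum_{i=1}^{+\infty}\kappa^{(m-i)/q}=\frac{\gamma_m\kappa^{m/q}}{\kappa^{1/q}-1}.
\]
This holds for all $\kappa>1$ and $m\geq1$. Fix $\theta\in(0,1)$, choose $\kappa=\theta^{-1/m}$ and let $m\to+\infty$. Since $(\kappa^{1/q}-1)/(1-\kappa^{-1})\to1/q$, we obtain
\[
\frac{c^2}2\,\theta^{1-1/q}(1-\theta)\leq\frac1q,\qquad0<\theta<1.
\]
Letting $\theta\to0$ excludes $q<1$. Taking the supremum over $\theta$ gives $c\leq c_q$.
\end{proof}

In particular, a transform that grows linearly at $+\infty$ cannot exceed $c_1=\sqrt2$ under these assumptions, however its left tail and its weights are chosen.

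\subsection{The optimal value for $q$}

By (\ref{cq}) we have $c_q^2=2(1-p)(1+p)^{1+p}p^{-p}$, so that
\[
\frac{d}{dp}\ln c_q^2=\ln\left(1+\frac1p\right)-\frac1{1-p}=\ln\frac{2q-1}{q-1}-q.
\]
This derivative decreases strictly from $+\infty$ to $-\infty$ as $p$ runs over $(0,1)$. Hence $c_q$ has a unique point of maximum $q_*>1$, given by
\begin{equation}\label{star}
(q_*-1)e^{q_*}=2q_*-1,\qquad c_*:=c_{q_*}=\frac{\sqrt{2(2q_*-1)e^{q_*-1}}}{q_*}.
\end{equation}
Numerically, $q_*=1.4455\ldots$ and $c_*=1.681\ldots$. Theorems \ref{pet} and \ref{low} now give the main result.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$. Consider all transforms $\phi$ independent of $n$, all scalings with $\ln\tau_n=o(\sqrt n)$, and all $R_n$ of type $(\phi,\tau_n,n)$. The largest constant $c$ for which (\ref{hyp}) can hold for all large $n$ is $c_*$. It is attained by the trapezoidal rule (\ref{rule}) with $\phi=\phi_{q_*}$ and $\tau=1$. Every transform that attains it satisfies
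\[
\lim_{x\to+\infty}\frac{\ln\phi(x)}{\ln x}=q_*.
\]
\end{theorem}

\subsection{The case of a single operator}

The quantity $\E(R)$ is a worst case over all operators. We now show that nothing is gained by fixing one operator whose spectrum is dense enough.

\begin{proposition}
Assume that $1\leq\mu_1\leq\mu_2\leq\cdots$, $\mu_j\to+\infty$, and
\begin{equation}\label{gap}
\mu_{j+1}/\mu_j=1+O(\mu_j^{-\delta})\qquad\text{for some }\delta>0.
\end{equation}
Then Theorems \ref{low} and \ref{main} remain true with $\E(R_n)$ replaced by $\varepsilon_n=\|\LL^{-\alpha}-R_n(\LL)\|_{\mathcal H\to\mathcal H}$.
\end{proposition}

\begin{proof}
Only the lower bound needs a proof. Write $R_n=P/W$ as in the definition of type, and put $\Lambda=n^{4/\delta}$. For $\lambda\geq\Lambda$ let $I=[\lambda,(1+1/n)\lambda]$. On $I$ we have $W\leq eW(\lambda)$. Moreover, the Taylor polynomial $T$ of degree $n$ of $x^{-\alpha}$ at $\lambda$ has error at most $n^{-n}$ on $I$.

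The polynomial $U=P-TW$ has degree at most $2n$, and $|U|\leq eW(\lambda)(\varepsilon_n+n^{-n})$ at the eigenvalues in $I$. By (\ref{gap}), each point of $I$ is within $O(n^{-3}|I|)$ of such an eigenvalue. Markov's inequality $\max_I|U'|\leq8n^2|I|^{-1}\max_I|U|$ then gives, for large $n$,
\[
|R_n(\lambda)-\lambda^{-\alpha}|=\frac{|U(\lambda)|}{W(\lambda)}\leq2e(\varepsilon_n+n^{-n}),\qquad\lambda\geq\Lambda.
\]
The function $\widetilde R_n(\lambda)=\Lambda^\alpha R_n(\Lambda\lambda)$ is of type $(\phi,\tau_n/\Lambda,n)$ and satisfies $\E(\widetilde R_n)\leq2e\Lambda^\alpha(\varepsilon_n+n^{-n})$. Since $\ln\Lambda=O(\ln n)$, Theorem \ref{low} applies to it.
\end{proof}

Condition (\ref{gap}) holds whenever the eigenvalue counting function obeys a Weyl law $C\mu^\gamma(1+O(\mu^{-\delta}))$ with $\gamma>0$. Examples are the Dirichlet Laplacian on $(0,\pi)$ and the infinite version $\mu_j=j^8$ of the test operator in \cite{AN}.

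\section{The role of the parameter $\tau$}\label{s5}

\subsection{The minimax problem for the DE transform}

Let $\phi(x)=\pi\sinh x$, $M=N$ and $n=2N+1$. This transform is regular, since $\phi''/\phi'=\tanh$. In the present notation, the approximate analysis in \cite{AN} gives an exponent of about $3.3\,\pi\sqrt{\alpha n/\ln n}$. We determine the exact constant, with no restriction on $\tau$.

If $\ln\tau=\beta L$ and $v(x)=\theta L$, then
\[
|\theta-\beta|L=|\phi(x)|\leq\phi'(x)\leq|\theta-\beta|L+\pi.
\]
In view of (\ref{c2}), the choice of $\tau$ leads to the problem
\begin{equation}\label{mm}
\min_{\beta\in\mathbb R}\ \max_{0\leq\theta\leq1}|\theta-\beta|(1-\theta).
\end{equation}
The inner maximum equals $\max\{\beta,(1-\beta)^2/4\}$ for $0\leq\beta\leq1$, and it is at least $1/4$ otherwise. Both the minimizer and the minimum are therefore equal to $\beta_*=3-2\sqrt2$. Note that $\sqrt{2/\beta_*}=2+\sqrt2$.

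\begin{theorem}
For the DE rule with $M=N$ and $n=2N+1\to+\infty$,
\[
\inf_{h,\tau>0}\E(\Q)=\exp\left(-(2+\sqrt2+o(1))\,\pi\sqrt{\frac{\alpha n}{\ln n}}\right).
\]
\end{theorem}

\begin{proof}
For the upper bound fix $r\in(3/4,1)$ and take
\[
L=r^2(2+\sqrt2)\pi\sqrt{\frac{n}{\alpha\ln n}},\qquad\ln\tau=\beta_*L,\qquad h=\frac{\ln n}{r^2n}=\frac{2\pi^2r^2}{\alpha\beta_*L^2}.
\]
Then $\phi(b)=-\phi(a)\sim\frac\pi2n^{1/(2r^2)}$ and $Lh\to0$, so (\ref{c1}) holds for large $n$. Moreover $h\phi'(b)\to0$, and by (\ref{mm}) the left side of (\ref{c2}) is at most $2\pi^2r^2+o(1)$. We apply Theorem \ref{up} and let $r\to1$.

For the lower bound, suppose that $\E(\Q)\leq e^{-\alpha L}$ for infinitely many $n$, where $L=c\pi\sqrt{n/(\alpha\ln n)}$ and $c>0$. Along a subsequence, $(\ln\tau)/L\to\beta\in[-\infty,+\infty]$. Fix $0<\mu<\beta_*$. By (\ref{mm}) there is an interval $[s,t]\subset(0,1)$ on which $(1-t)|\theta-\beta|>\mu$. For large $n$ we then have $\phi'\geq|\phi|\geq\mu L/(1-t)$ on the interval $v^{-1}([sL,tL])$.

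This interval has length at most $(t-s)(1-t)/\mu$ and lies in $|x|\geq\ln L-C$. By Lemma \ref{count} it contains at least $\frac\alpha{2\pi^2}(t-s)(1-t)L^2+1$ nodes. Hence
\[
\frac1h\geq\frac{\alpha\mu L^2}{2\pi^2}=\frac{\mu c^2}{2}\,\frac{n}{\ln n},\qquad nh\geq2\ln L-C\sim\ln n.
\]
It follows that $\mu c^2\leq2$. Letting $\mu\to\beta_*$ gives $c\leq2+\sqrt2$.
\end{proof}

\subsection{Large scalings}

Finally we show that the condition $\ln\tau_n=o(\sqrt n)$ in Theorem \ref{main} is sharp. A larger scaling lets different values of $n$ use different parts of the same transform. In the construction below $M$ is negative.

\begin{theorem}\label{big}
For every $0<c<2$ there are a regular transform, depending only on $c$ and $\alpha$, and scalings with $\ln\tau_n=O(\sqrt n)$, such that for every large $n$ a rule (\ref{rule}) with at most $n$ inversions satisfies $\E(\Q)\leq\exp(-c\pi\sqrt{\alpha n})$.
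\end{theorem}

\begin{proof}
Choose $r<1<\kappa$ with $2r/\kappa>c$, and put $\zeta=2/(1-\alpha)$. Take $w_0,w_1>0$ with $1<w_0-\zeta w_1<w_0+w_1<\kappa$. There is a continuous positive function $T$, of period $\ln\kappa$, such that $\rho(\theta)=T(\ln(w_0+\theta w_1))$ satisfies
\begin{equation}\label{rho}
\rho(\theta)>1-\theta\quad\text{on }[0,1],\qquad\int_{-\zeta}^1\rho(\theta)\,d\theta<\frac1{2r}.
\end{equation}
The inequalities are strict, so we may take $T$ to be a trigonometric polynomial.

Let $\Psi(w)=1/T(\frac12\ln(1+w^2))$. In a thin strip around $\mathbb R$ this function is analytic, and $\Psi$, $1/\Psi$ and $\Psi'$ are bounded. The solution of $\Phi'=\Psi(\Phi)$, $\Phi(0)=0$, is a transform. By Cauchy's existence theorem it is analytic, with values in that strip, in a disc of fixed radius around each real point. Since $\Phi''/\Phi'=\Psi'(\Phi)$, it is regular, say with constants $d_0,K$.

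Set $\phi(x)=A\Phi(x/A)$, where $A$ is an integer power of $\kappa$. This transform has constants $Ad_0$ and $K/A$. We fix $A$ so large that $d=\pi$ is admissible in Theorem \ref{up}. By periodicity, $1/\phi'=T(\frac12\ln(A^2+\phi^2))$.

For a large integer $j$ take
\[
L=w_1\kappa^j,\qquad\ln\tau=-w_0\kappa^j,\qquad h=\frac{2\pi^2r}{\alpha L},
\]
and let $M,N$ be the smallest integers for which (\ref{c1}) holds. Then $v(a)=-\zeta L+O(h)$ and $v(b)=L+O(h)$. At the point where $v(x)=\theta L$ we have $1/\phi'(x)=\rho(\theta)+o(1)$, uniformly for $\theta$ near $[-\zeta,1]$. By (\ref{rho}), for large $j$ condition (\ref{c2}) holds and
\[
M+N+1=\frac{b-a}{h}\leq\frac{L}{2rh}=\frac{\alpha L^2}{4\pi^2r^2}.
\]
Given $n$, choose the largest $j$ for which the last quantity is at most $n$. Then $\ln\tau=O(\sqrt n)$ and $\alpha L\geq(2r/\kappa)\pi\sqrt{\alpha n}$. Theorem \ref{up} gives the claim.
\end{proof}

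No constant $c>2$ is possible, by Stahl's theorem or by Lemma \ref{count}.

\section{Conclusions}\label{s6}

We have determined the best root-exponential rate that the trapezoidal rule can maintain for all large $n$, uniformly on $[1,+\infty)$, with a fixed real transform and $\ln\tau=o(\sqrt n)$. One explicit transform attains it for every $\alpha\in(0,1)$, with positive weights and the parameters (\ref{par}), and its growth exponent is the only possible one. Scalings with $\ln\tau=O(\sqrt n)$ allow suitable transforms to approach Stahl's rate, whereas no scaling removes the logarithm from the symmetric DE rule.

All these results concern the leading term of the exponent as $n\to+\infty$. They do not decide which rule is fastest at moderate $n$, where the experiments in \cite{AN} favor DE over SE for $\alpha\geq1/2$. We have not carried out such a comparison for the new transform.

\end{document}
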